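\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\home}{home}
\DeclareMathOperator{\dist}{dist}

\title{Churn-Resilient Skip Lists without Sorting or Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augustine, Cruciani and Gillani showed that $n$ peers can maintain a skip list of their $O(\log n)$-bit IDs for polynomially many rounds while an oblivious adversary replaces $O(n/\log n)$ peers per round. With high probability, construction, updates and membership queries take $O(\log n)$ rounds, each peer handles $\polylog n$ bits per round, and the maintenance work is within a polylogarithmic factor of the churn. Their proof combines the Spartan overlay, the AKS sorting network, and protocols for deleting from and merging skip lists.

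We give a short, self-contained proof that uses none of these. One static algorithm reads the skip list off the binary trie of the IDs. It is restarted in every round, and a peer transmits only what differs from the previous round. A single lemma on placing a tree in a de Bruijn graph both balances the trie and keeps the overlay alive. As in the original construction, the network is synchronous, starts with $O(\log n)$ rounds free of churn, and allows Spartan's reply within a round. The proof tolerates up to $n/10$ replacements per round.
\end{abstract}

\section{Introduction}

In a peer-to-peer (P2P) network, the computers that store the data keep arriving and leaving. This turnover is called \emph{churn}. Distributed hash tables such as Chord~\cite{Chord} give such networks fast lookups, and skip graphs and their relatives~\cite{AS,Rainbow,SkipPlus} also keep the keys in order. Their repair procedures, however, are not designed for a large part of the network being replaced in every round.

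Augustine, Cruciani and Gillani~\cite{ACG} proved that a skip list can survive churn of this kind, at a cost proportional to the churn. They keep three skip lists on top of the Spartan overlay~\cite{Spartan} and repeat a cycle of four phases. The cycle deletes departed keys, sorts new keys with an AKS network embedded in a multibutterfly, merges them in by a pipelined wave, and switches to the updated list.

In this paper we prove their main theorem by a shorter route. Construction, insertion and deletion become one algorithm, and we build the overlay from first principles. The only outside fact that the proof needs is that random polynomials give hash functions of bounded independence.

\subsection{Model: Dynamic Networks with Churn}\label{sec:model}

We use the model of~\cite{ACG}. Time passes in synchronous rounds, and $V_t$ is the set of peers present in round $t$, with $|V_t|=n$. Each peer is present during one interval of rounds. It has a unique ID of $w=O(\log n)$ bits, which is also its key. The parameters $n$ and $w$ are known.

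The \emph{churn} in round $t$ is $\chi_t=|V_t\setminus V_{t-1}|=|V_{t-1}\setminus V_t|$. Each arriving peer, or \emph{guest}, is attached by an edge to a \emph{host} in $V_{t-1}\cap V_t$, and guests of the same round have distinct hosts. An \emph{oblivious} adversary fixes the sets $V_t$, the hosts and the queries in advance. The peers start as a path, and there is no churn during a \emph{bootstrap phase} of $B$ rounds, where $B$ is a sufficiently large constant times $\log n$.

A peer can write to any peer whose ID it has learned. An edge is formed by an invitation and an acceptance, and it vanishes when an endpoint drops it or leaves. A round begins with the churn, after which each peer sees its current edges, and hence its guest and its lost neighbours. The peers then send messages, receive them, and may reply.

The reply within a round is the handshake of Spartan~\cite[Section~2]{Spartan}, which \cite{ACG} inherits by using Spartan as a black box. We use it only to accept edges and to let a host answer its guest. It cannot simply be omitted, because a chain of guests, each hosting the next, could then be cut off from any overlay~\cite[Lemma~4]{GRS}.

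\subsection{Problem Statement}

Let $H=\lceil\log n\rceil$, with logarithms to base $2$. Each key has an independent \emph{height}: the number of heads before the first tail of a fair coin, capped at $H$. Two \emph{sentinels} $0^w$ and $1^w$ have height $H$. We may assume that they are not IDs, by prefixing $01$ to every ID. For $0\le\ell\le H$, level $\ell$ of the \emph{skip list}~\cite{Pugh} of a set $S$ is the sorted doubly linked list of the sentinels and the keys of $S$ of height at least $\ell$.

As in~\cite{ACG}, other peers must cover for a key whose owner has just left. We say that the network \emph{holds} the skip list of $S$ in a given round if two conditions are met.
\begin{itemize}
\item Each key is in the care of a nonempty group of present peers. The group knows the key's neighbours on all levels and can pass a message to their groups in one round.
\item Any two present peers that are neighbours on some level share an edge.
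\end{itemize}

A \emph{membership query} for a possible ID $x$ is issued by a peer $s$ in a round $r$. It is answered with \emph{efficiency} $Q$ if $s$, provided it stays, has an answer by round $r+Q$. The answer must be ``yes'' if $x$ is present throughout $[r,r+Q]$ and ``no'' if $x$ is absent throughout.

Let $W(t_s,t_e)$ count the messages sent and edges formed for maintenance in rounds $t_s,\dots,t_e$. The messages of a query are charged to that query instead. Let $C(t_s,t_e)=\sum_{t=t_s}^{t_e}\chi_t$.

\begin{definition}[\cite{ACG}]
A maintenance protocol is \emph{$(\alpha,\beta)$-dynamic resource competitive} if $W(t_s,t_e)=O(\beta\cdot C(t_s-\alpha,t_e))$ for all intervals $[t_s,t_e]$ after the bootstrap phase.
\end{definition}

\subsection{Our Contributions}

\subsubsection{Main Result}

We prove the main theorem of~\cite{ACG} (Theorem~2 there), with the churn bound $O(n/\log n)$ relaxed to $n/10$.

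\begin{theorem}[Main Theorem]\label{thm:main}
Consider the model of Section~\ref{sec:model} with $\chi_t\le n/10$ for all $t$. Let each peer issue at most one query per round, and let $d$ be any constant. There is a distributed protocol that, with probability $1-n^{-\Omega(\log n)}$, has the following properties up to round $B+n^d$.
\begin{enumerate}
\item \emph{Construction and updates.} In every round $t\ge B$ the network holds the skip list of $V_{t-\Delta}$, for a fixed $\Delta=O(\log n)$ with $\Delta\le B$.
\item \emph{Queries.} Every membership query is answered with efficiency $Q=O(\log n)$, using $\polylog n$ messages.
\item \emph{Load.} Every peer sends and receives $\polylog n$ messages of $\polylog n$ bits per round.
\item \emph{Work.} The maintenance is $(O(\log n),\polylog n)$-dynamic resource competitive.
\end{enumerate}
\end{theorem}

The work bound includes the upkeep of the overlay. Thus all maintenance stops $O(\log n)$ rounds after the churn does.

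\subsubsection{High-level Overview and Technical Contributions}

A binary tree can be placed in a de Bruijn graph by sending the two children of each vertex to the two successors of its location, in an order chosen by a coin. This is the flip-bit idea of Leighton, Newman, Ranade and Schwabe~\cite{LNRS}. It spreads any fixed set of tree vertices evenly, whatever the shape of the tree. We apply it to two trees and then remove repeated messages.

\paragraph{The tree of arrivals.}
Each peer sits at a vertex of the de Bruijn graph. When a guest arrives, it and its host move to the two successors of the host's vertex. Arrivals are then the branchings of a tree that the adversary has fixed in advance. So every vertex always has a small, nonempty committee of peers, which can act as a reliable machine. The overlay needs no sampling or periodic reshuffling.

\paragraph{The trie of the keys.}
Two keys are consecutive exactly when, for some string $z$, one is the largest key beginning with $z0$ and the other is the smallest beginning with $z1$. Passing minima and maxima up the trie therefore finds every edge of the skip list in $O(\log n)$ rounds. A membership query goes straight to the leaf of its key, which lets all peers ask at once. The usual top-down search can be run as well (Remark~\ref{rem:search}).

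\paragraph{Sending only changes.}
We start this computation afresh in every round. One arrival or departure affects only $O(1)$ routes and trie paths. If peers omit the messages that repeat those of the previous round, the remaining work is proportional to the churn, up to a polylogarithmic factor.

\section{Solution Architecture}

Throughout, $n$ is large. Let $N=2^k$ be the largest power of two not exceeding $n/\log^3 n$, and put
\[
m=\lceil 12n/N\rceil=\Theta(\log^3 n),\qquad M=km,\qquad L=w+2k .
\]
For $c=c_1\dots c_k\in\{0,1\}^k$ and a bit $b$, let $c\circ b=c_2\dots c_kb$. The \emph{de Bruijn graph} $G$ joins each $c$ to $c\circ0$ and $c\circ1$. We treat it as undirected, so its degree is at most four.

An event is \emph{negligible} if its probability is $n^{-\Omega(\log n)}$. We will meet only polynomially many such events, each defined by the adversary's fixed choices and the random bits. Once an event is shown to be negligible, we assume that it does not occur.

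Sections~\ref{sec:overlay}--\ref{sec:boot} describe a \emph{verbose} protocol that ignores the work bound. Section~\ref{sec:work} makes it resource competitive.

\subsection{Placing and routing in the de Bruijn graph}

Let $f$ map binary strings to bits. For a string $z$ of length at least $k$, replace each bit $z_i$ by $z_i\oplus f(z_1\dots z_{i-1})$, and let $\pi_f(z)$ be the last $k$ bits of the result. Then
\begin{equation}\label{eq:child}
\pi_f(zb)=\pi_f(z)\circ\bigl(b\oplus f(z)\bigr)\qquad\text{for } b\in\{0,1\}.
\end{equation}

\begin{lemma}[Spreading]\label{lem:spread}
Fix a vertex $c$ and a set $Z$ of at most $2n$ strings, each of length at least $k$. Let the values of $f$ be uniformly random bits, and let $X$ count the $z\in Z$ with $\pi_f(z)=c$.
\begin{enumerate}
\item[(a)] If the values of $f$ are $M$-wise independent, then $X>M$ is negligible.
\item[(b)] If they are fully independent and $|Z|\ge n/2$, then $X=0$ is negligible.
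\end{enumerate}
\end{lemma}

\begin{proof}
The vertex $\pi_f(z)$ is uniformly distributed. It depends on the values of $f$ at the $k$ prefixes of $z$ of lengths $|z|-k,\dots,|z|-1$. Call the shortest of these the \emph{stem} of $z$. Split $Z$ into $k$ classes according to $|z|\bmod k$, and consider distinct $z,z'$ in one class.
\begin{itemize}
\item If they have the same stem, then $\pi_f(z)\ne\pi_f(z')$. Indeed, at the first bit where they differ, the same value of $f$ is added to both.
\item If they have different stems, they use $f$ at disjoint sets of arguments. Indeed, a shared argument would force $|z|=|z'|$ and would have both stems as prefixes.
\end{itemize}

(a) It follows that $m$ given strings of one class all land on $c$ with probability $0$ or $N^{-m}$. If $X>km$, some class has $m$ such strings. This has probability at most
\[
\binom{2n}{m}N^{-m}\le\Bigl(\frac{2en}{mN}\Bigr)^m\le 2^{-m}.
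\]

(b) Some class has at least $n/(2k)$ strings. Group them by stem. A group of size $g$ hits $c$ with probability $g/N$, independently of the other groups. So all groups miss $c$ with probability at most $e^{-n/(2kN)}\le e^{-(\log^2n)/2}$.
\end{proof}

A packet travels from $a$ to $b$ in $k$ hops by shifting in the bits of $b$. After $j$ hops it is at $a_{j+1}\dots a_kb_1\dots b_j$. The next bound is the standard one for random targets~\cite{Valiant}.

\begin{lemma}[Routing]\label{lem:route}
Let each vertex start with at most $2M$ labelled packets, where the label determines the target. Suppose that the targets of distinct labels are uniform and $12M$-wise independent, and are independent of the starting placement. Except with negligible probability, no vertex holds $12M$ distinct labels after any hop.
\end{lemma}

\begin{proof}
Only $2^j$ origins can reach a given vertex in $j$ hops, and they hold at most $2M2^j$ labels. Such a label arrives only if $j$ bits of its target take prescribed values. So $12M$ labels arrive with probability at most $\binom{2M2^j}{12M}2^{-12Mj}\le(e/6)^{12M}$. Take a union bound over the vertices and over $j$.
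\end{proof}

\subsection{The committee network}\label{sec:overlay}

Each peer $u\in V_t$ has a \emph{position} $\pos_t(u)$ in $G$. The initial peers choose theirs independently and uniformly. Afterwards there is one rule:
\begin{quote}
When a peer at position $c$ receives a guest, it tosses a fair coin $b$. It moves to $c\circ b$ and gives the guest the position $c\circ(1-b)$.
\end{quote}
The host also draws the guest's height, and from now on an ID always travels with its height. The \emph{committee} of $c$ is $R_t(c)=\{u\in V_t:\pos_t(u)=c\}$. For $t<0$, set $V_t=V_0$ and $R_t=R_0$.

\begin{lemma}\label{lem:committee}
For each $t$ and $c$, except with negligible probability, $|R_t(c)|\le M$ and $R_{t-5}(c)\cap V_t\ne\emptyset$.
\end{lemma}

\begin{proof}
For the analysis, give each initial peer $u$ the \emph{name} $u0^k$. When a peer named $z$ receives a guest, rename it $z0$ and name the guest $z1$. The names are fixed by the adversary, and the peers present in a round have distinct names.

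Let $f$ be fully random. The vertices $\pi_f(u0^k)$ are independent and uniform, and they use only arguments shorter than every name. Each name $z$ is split at most once, so $f(z)$ can serve as the coin tossed at that split. By~\eqref{eq:child}, every peer's position is then $\pi_f$ of its current name.

Apply Lemma~\ref{lem:spread}(a) to the names in round $t$. Apply part (b) to the names that the peers of $V_{t-5}\cap V_t$ had in round $t-5$. There are at least $n-5\cdot n/10=n/2$ of these.
\end{proof}

\paragraph{Machines.}
We turn each vertex $c$ into a deterministic \emph{machine}. Its \emph{address} in round $t$ is the slightly old committee
\[
A_t(c)=R_{t-4}(c).
\]
To write to $c$ in round $t$ is to send a copy of the message to every peer of $A_t(c)$. Those peers of $A_t(c)$ that are present in round $t+1$ are the \emph{servers} of $c$ in that round, even if they have since moved. By Lemma~\ref{lem:committee}, there are between $1$ and $M$ servers, and they have all received the same messages for $c$. Each server discards duplicates, runs the program of $c$ on these messages, and sends everything that the program sends. A machine remembers data by writing to itself, so a departure needs no repair.

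A \emph{logical message} is a message between two parties, each a machine or a peer. It costs at most $M^2$ actual messages. A peer keeps an edge to each present peer that it writes to, the first message serving as the invitation.

It remains to distribute the addresses. The \emph{view} of $c$ in round $t$ consists of the lists
\[
A_s(c')\qquad\text{for all $c'$ and $s$ with}\quad t\le s\le t+3-\dist(c,c').
\]
These are $O(1)$ lists, and they include $A_{t+3}(c)=R_{t-1}(c)$. In every round $t$ the following happens.
\begin{description}
\item[(O1)] Each peer $u\in V_{t-1}\cap V_t$ reports its ID to machine $\pos_t(u)$. If it has a guest $g$, it also reports $g$ to machine $\pos_t(g)$.
\item[(O2)] Each machine $c$ sends its view to itself, to its neighbours in $G$, and to the peers of $R_{t-1}(c)$.
\item[(O3)] Each guest writes to its host. The host replies with the view it has just received as a peer, the guest's position and height, and the hash function of Section~\ref{sec:build}.
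\end{description}

\begin{lemma}\label{lem:overlay}
Suppose that at the start of round $t$,
\begin{enumerate}
\item[(i)] every machine knows its view, and
\item[(ii)] every $u\in V_{t-1}\cap V_t$ knows the round-$(t-1)$ view of a machine within distance $1$ of $\pos_{t-1}(u)$.
\end{enumerate}
Then every sender in (O1)--(O3) knows the addresses it needs, and (i) and (ii) hold for round $t+1$.
\end{lemma}

\begin{proof}
The recipients in (O1) are within distance $2$ of the machine in (ii). Its view contains their addresses up to round $(t-1)+3-2=t$. The recipients in (O2) are listed in the sender's own view.

For (i), machine $c$ needs $A_s(c')$ for $t+1\le s\le t+4-\dist(c,c')$. If $c'\ne c$, these lists are in the view sent by a neighbour closer to $c'$. If $c'=c$, they are in its own previous view, except for $A_{t+4}(c)=R_t(c)$, which is the set of IDs just reported.

For (ii), each $u\in V_{t-1}\cap V_t$ receives the round-$t$ view of $\pos_{t-1}(u)$ and passes it to its guest, if any. Both are now within distance $1$ of that machine.
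\end{proof}

\paragraph{Links.}
Two machines are \emph{linked} in round $t$ if each knows the other's addresses $A_t$ and $A_{t+1}$. By its view, a machine is always linked to itself and to its neighbours in $G$.

A machine linked to both $a$ and $b$ can \emph{introduce} them in one \emph{step} of two rounds. In round $t$ it sends $A_{t+1}(a)$ to $b$ and $A_{t+1}(b)$ to $a$. In round $t+1$, machines $a$ and $b$ send each other their own addresses $A_{t+2}$ and $A_{t+3}$, taken from their views. They are then linked in round $t+2$. A machine \emph{renews} a link by introducing itself to the other end.

\subsection{Building the skip list}\label{sec:build}

All peers share a hash function $h$ from strings of length less than $L$ to bits. Its values are uniform and $12kM$-wise independent, and it is independent of the positions and heights. To obtain it, encode the strings as distinct elements of $\mathrm{GF}(2^L)$, evaluate a uniformly random polynomial of degree less than $12kM$, and keep one bit~\cite{WC}. Its description has $\polylog n$ bits.

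Pad each key $x$ to the $L$-bit string $\hat x=0^kx0^k$, and let $\home(x)=\pi_h(\hat x)$. Distinct padded keys have equal length and distinct stems, so they use $h$ at disjoint sets of $k$ arguments. Hence homes are uniform and $12M$-wise independent.

Fix a round $\tau$, and let $S$ be $V_\tau$ together with the sentinels. A key $x\in S$ is \emph{below} a string $z$ if $z$ is a prefix of $\hat x$. The \emph{trie} consists of the strings of length at least $k$ that have a key below them. Trie vertex $z$ is handled by machine $\pi_h(z)$. By~\eqref{eq:child}, a vertex and its parent are handled by equal or adjacent machines. The \emph{table} of $z$ lists, for each level $\ell$, the smallest and the largest key below $z$ of height at least $\ell$, if there is such a key.

\emph{Run $\tau$} starts in round $\tau+1$, when each machine $c$ knows $R_\tau(c)$. Machine $0^k$ supplies the sentinels. The run has three phases.

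\begin{description}
\item[Phase 1 (Route).] Each key travels to its home, one hop per round.

\item[Phase 2 (Climb).] There is one step for each $i=L,L-1,\dots,k$. In it, the machine of each trie vertex $z$ of length $i$ does the following.
\begin{enumerate}
\item[(a)] It computes the table of $z$ from the tables of its children, or from the key itself if $i=L$.
\item[(b)] For each level $\ell$ listed in the tables of both $z0$ and $z1$, it takes the largest level-$\ell$ key $x$ below $z0$ and the smallest level-$\ell$ key $y$ below $z1$. It introduces $\home(x)$ to $\home(y)$ with the tag $(\ell,x,y)$. Machine $\home(x)$ renews this tagged link in every later step of the run.
\item[(c)] If $i>k$, it passes the table to the machine of the parent of $z$, and introduces that machine to the homes of all keys in the table.
\end{enumerate}

\item[Phase 3 (Publish).] There is one last step. In its first round, the two ends of each link $(\ell,x,y)$ send the tag to the peers $x$ and $y$, respectively. In its second round, $x$ and $y$ write to each other if they are present. Nothing is sent to a sentinel.
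\end{description}

The last round of run $\tau$ is $\tau+\Delta$, where $\Delta=k+2(L-k+1)+2=O(\log n)$. A new run starts in every round, so $\Delta$ runs are in progress at a time, each with its own messages.

\begin{lemma}\label{lem:run}
In round $\tau+\Delta$ the network holds the skip list of $V_\tau$. Except with negligible probability, each machine sends and receives $O(MH)$ logical messages of run $\tau$ per round.
\end{lemma}

\begin{proof}
By (c) and induction, when the turn of $z$ comes, its machine has the children's tables and is linked to the homes of the keys in them. For a leaf $\hat x$, the machine is $\home(x)$ itself. So all the introductions can be made.

The keys below $z$ form an interval of the sorted set $S$, in which the keys below $z0$ precede those below $z1$. Hence every pair $x,y$ chosen in (b) is consecutive on level $\ell$. Conversely, let $x<y$ be consecutive on level $\ell$, and let $z$ be the longest common prefix of $\hat x$ and $\hat y$. Then $x$ is the largest level-$\ell$ key below $z0$, and $y$ is the smallest below $z1$. So the tagged links are exactly the edges of the skip list. The servers of $\home(x)$ are the group in charge of $x$, and Phase~3 gives the edges between present peers.

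In Phase~1, each machine starts with at most $M+2\le 2M$ keys, placed independently of $h$, so Lemma~\ref{lem:route} applies. The trie is fixed by the adversary and has at most $n+2$ vertices of each length. By Lemma~\ref{lem:spread}(a), a machine handles at most $M$ vertices of each length, and in particular is the home of at most $M$ keys. In one step, each active trie vertex and each key takes part in $O(H)$ logical messages.
\end{proof}

\subsection{Membership queries}\label{sec:query}

A peer $s$ that issues a query for $x$ in round $r$ sends it to machine $\pos_{r+1}(s)$ in round $r+1$, alongside its report. The query then travels to $\home(x)$ during Phase~1 of run $r+1$. Queries of this run that ask for the same key are combined when they meet, as in~\cite{Ranade}, and each machine remembers where they came from. The home answers ``yes'' exactly if the key $x$ arrived in the same phase. The answer retraces the routes, and the first machine passes it to $s$.

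\begin{lemma}\label{lem:query}
Queries are answered with efficiency $Q=2k+2$, using $\polylog n$ messages each. Except with negligible probability, each machine handles $\polylog n$ query messages per round.
\end{lemma}

\begin{proof}
The query is at its first machine in round $r+2$, and the answer is back there $2k$ rounds later. The answer says whether $x\in V_{r+1}$, and $r+1\in[r,r+Q]$. The query leaves $O(k)$ records, each kept for $O(k)$ rounds. A machine starts at most $M$ queries per run, placed independently of $h$, so Lemma~\ref{lem:route} bounds the load on the way out. The way back uses the same routes.
\end{proof}

\subsection{The bootstrap phase}\label{sec:boot}

\begin{lemma}\label{lem:boot}
Starting from a path without churn, the peers can share $h$ and establish conditions (i) and (ii) of Lemma~\ref{lem:overlay} in $O(\log n)$ rounds. Except with negligible probability, each peer handles $\polylog n$ messages per round.
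\end{lemma}

\begin{proof}
We begin with pointer doubling. In round $j=1,\dots,H$, each peer introduces to each other its two contacts at distance $2^{j-1}$ along the path, if it has two. The resulting graph has degree and diameter $O(\log n)$. By flooding distances from the two ends, each peer learns its \emph{rank} in $\{0,\dots,n-1\}$, counted from the end with the smaller ID. Peers whose ranks differ in one bit are in contact. The peer of rank $0$ draws $h$ and floods it.

The peer of rank $c<N$ stands in for machine $c$. It sends its ID to the ranks $c\circ0$ and $c\circ1$, correcting the bits from left to right, and they write back. After $j$ corrections, $0<j<k$, the message is at $c_2\dots c_{j+1}c_{j+1}\dots c_k$. This determines $c$ up to its first bit, so only $O(1)$ messages ever meet. The stand-ins now form $G$.

Each peer chooses its position and height. The peer of rank $i$ sends these and its ID to rank $i\bmod N$, by clearing the high bits of $i$ one at a time. Only messages with the same residue can meet, and there are at most $\lceil n/N\rceil\le M$ of them. The stand-ins route each ID to its chosen position, with the load bounded by Lemma~\ref{lem:route}.

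After three more rounds, each stand-in knows the committees within distance $3$. As there is no churn, these make up its view for the current round and for the next. It sends this view to the members of its committee, which gives (i) and (ii).
\end{proof}

The runs start at this point. We take $B$ large enough that the first run ends within the bootstrap phase.

\subsection{Sending only what changes}\label{sec:work}

No message of the verbose protocol needs to mention the round number. In round $t$ we identify run $\tau$ by its age $t-\tau$, and an address $A_s$ by its offset $s-t$.

Leave aside the queries and (O3), which are sent as they are. Call everything else that a peer $u$ would send to a peer $v$ in one round a \emph{bundle}. The final protocol adds one rule:
\begin{quote}
Peer $u$ transmits its bundle for $v$, possibly an empty one, only if it differs from that of the previous round. If $v$ hears nothing, it reuses the previous bundle. If its edge to $u$ has vanished, it takes the bundle to be empty.
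\end{quote}
An edge is dropped when the bundles in both directions are empty. Every peer thus reconstructs exactly what it would have received in the verbose protocol, and the load grows by at most a constant factor.

\begin{lemma}\label{lem:work}
The maintenance work in a round $t>B$ is at most $\polylog n\cdot C(t-\Delta,t)$.
\end{lemma}

\begin{proof}
Rule (O3) costs $O(\chi_t)$, and each changed bundle costs $O(1)$. Call a logical message of round $t-1$ or $t$ \emph{repeated} if it occurs in both rounds, with the same content and between the same peers. A logical message has at most $M^2$ copies, so it suffices to count those that are not repeated. We set aside two kinds of message and show that all others are repeated.

\emph{Messages involving a changed machine.}
Call a machine $c$ \emph{changed} unless $R_{t-6}(c)=\dots=R_t(c)$. A departure alters one committee and an arrival at most three, so at most $4C(t-5,t)$ machines are changed. A message \emph{involves} $c$ if $c$ sends it, $c$ receives it, or it contains an address of $c$. Other machines send addresses of $c$ only in views, if they are within distance $3$, and in introductions, for each of which $c$ itself receives a message. By Lemma~\ref{lem:run}, each machine is therefore involved in $\polylog n$ messages per round.

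\emph{Messages with a changed owner.}
For $t-\Delta\le\tau<t$, compare run $\tau$ in round $t$ with run $\tau-1$ in round $t-1$. They have the same age. Give each of their messages an \emph{owner}. A key owns its messages in Phase~1. A trie vertex owns the messages carrying its table and its introductions, and those that later renew and publish its tagged links. Each owner has $O(H)$ messages per round. Call a key $x$ \emph{changed} if it arrived, left or was a host in round $\tau$, and in that case call the prefixes of $\hat x$ changed as well. There are $O(L\chi_\tau)$ changed owners. Over all $\tau$, they own $O(LH\cdot C(t-\Delta,t))$ messages.

\emph{All other messages.}
An unchanged machine has the same servers and addresses in both rounds. Its committee is also the same and contains no guest in either round, so it receives the same reports from the same peers. A view sent in (O2) that involves only unchanged machines is likewise repeated. An unchanged key starts at the same machine in both runs and follows the same route. An unchanged trie vertex has the same keys below it in both runs, and these keys determine the messages it owns, up to the addresses in them. So every remaining message is repeated.
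\end{proof}

\paragraph{Proof of the Main Theorem (Theorem~\ref{thm:main}).}
Up to round $B+n^d$ we have excluded polynomially many negligible events, and their union is negligible. Lemmas~\ref{lem:boot}, \ref{lem:committee} and~\ref{lem:overlay} show by induction that the machines operate correctly in every round.

Property~1 is Lemma~\ref{lem:run} with $\tau=t-\Delta$, and Property~2 is Lemma~\ref{lem:query}.

For Property~3, a machine handles $O(M)$ logical messages per round for the overlay, $O(\Delta MH)$ for the runs, and $\polylog n$ for the queries. Each has $\polylog n$ bits and at most $M^2$ copies. In one round, a peer sends for at most one machine and receives for at most one. It also has $O(H)$ logical messages of its own.

For Property~4, sum Lemma~\ref{lem:work} over $t\in[t_s,t_e]$. Each $\chi_\tau$ is counted at most $\Delta+1$ times, so $W(t_s,t_e)\le\polylog n\cdot C(t_s-\Delta,t_e)$. \qed

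\begin{remark}[Searching along the skip list]\label{rem:search}
The classical search, which also finds predecessors and successors, can be run on our links. For every constant $a$ there is a constant $\gamma$ such that a fixed search in a fixed set of $n$ keys follows at most $\gamma\log n$ edges with probability at least $1-n^{-a}$~\cite{Pugh}. Let each run renew its tagged links for $\gamma\log n$ further steps, which changes only constants above. A search joins run $r+1$, travels to $\home(0^w)$, and waits for the end of Phase~2. It then follows one link per step in this fixed version of the list, and the last machine writes to the source. This takes $O(\log n)$ rounds. All such searches pass through one sentinel, so the load bound allows only $\polylog n$ of them at a time. The queries of Section~\ref{sec:query} have no such limit.
\end{remark}

\section{Related Works}

The problem and the theorem are due to Augustine, Cruciani and Gillani~\cite{ACG}, and theirs is the only earlier proof we know. We take two ideas from it. One is that committees cover for departed peers. The other is its deletion routine~\cite[Section~2.3]{ACG}, which passes leftmost and rightmost survivors up a tree and joins them where two branches meet. Our Phase~2 applies that rule to the trie, where it handles insertions as well. Batch operations on ordered structures in shared memory are studied in~\cite{PVW,TDB}.

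Simulating a reliable vertex by a group of peers goes back at least to Fiat and Saia~\cite{FS}; see also~\cite{KSW}. Under heavy churn, Augustine et al.~\cite{APRRU} maintain an expander, Spartan~\cite{Spartan} a butterfly of committees, and G\"otte, Ravindran Vijayalakshmi and Scheideler~\cite{GRS} a de Bruijn graph of such groups. The last two withstand adversaries that see the network with a delay, which ours is not designed to do. They keep reassigning peers even when there is no churn, so their upkeep would not meet the work bound.

Randomized embeddings of growing trees were developed by Bhatt and Cai~\cite{BC} and by Leighton, Newman, Ranade and Schwabe~\cite{LNRS}. Lemma~\ref{lem:spread} is an elementary de Bruijn version of the flip-bit method, with polylogarithmic slack. The same transformation of strings is known as Owen scrambling~\cite{Owen}. Tries stored in distributed hash tables include prefix hash trees~\cite{PHT} and hashed Patricia tries~\cite{KS}. Making a static algorithm dynamic by redoing only what changes is the change propagation of Acar et al.~\cite{Acar}, and a related idea for networks is due to Awerbuch and Sipser~\cite{AwS}. Our contribution is to treat arrivals as a tree to be embedded, and to combine these tools into a short proof.

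\section{Concluding remarks and discussion}

A churn-resilient skip list can be maintained by repeating one static algorithm and suppressing repeated messages. The simplicity has a price. We use the bits of the keys, which the model provides, whereas the sorting and merging procedures of~\cite{ACG} only compare keys. Those procedures therefore keep their independent interest. We also use a shared hash function, and we have not tried to minimize the polylogarithmic factors. The extensions in~\cite{ACG} beyond the main theorem, such as skip graphs and networks of varying size, are not treated here. It would be interesting to find an equally short proof for keys that can only be compared.

\begin{thebibliography}{99}\small

\bibitem{Acar} U.~A. Acar, G.~E. Blelloch, R.~Harper, J.~L. Vittes and S.~L.~M. Woo. Dynamizing static algorithms, with applications to dynamic trees and history independence. \emph{SODA}, 2004.

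\bibitem{AS} J.~Aspnes and G.~Shah. Skip graphs. \emph{ACM Trans. Algorithms} 3(4), 2007.

\bibitem{ACG} J.~Augustine, A.~Cruciani and I.~A. Gillani. Highly dynamic and fully distributed data structures. arXiv:2409.10235, 2024.

\bibitem{APRRU} J.~Augustine, G.~Pandurangan, P.~Robinson, S.~Roche and E.~Upfal. Enabling robust and efficient distributed computation in dynamic peer-to-peer networks. \emph{FOCS}, 2015.

\bibitem{Spartan} J.~Augustine and S.~Sivasubramaniam. Spartan: sparse robust addressable networks. arXiv:1907.12028. Preliminary version in \emph{IPDPS}, 2018.

\bibitem{AwS} B.~Awerbuch and M.~Sipser. Dynamic networks are as fast as static networks. \emph{FOCS}, 1988.

\bibitem{BC} S.~Bhatt and J.-Y. Cai. Taking random walks to grow trees in hypercubes. \emph{J. ACM} 40, 1993.

\bibitem{PHT} Y.~Chawathe, S.~Ramabhadran, S.~Ratnasamy, A.~LaMarca, S.~Shenker and J.~Hellerstein. A case study in building layered DHT applications. \emph{SIGCOMM}, 2005.

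\bibitem{FS} A.~Fiat and J.~Saia. Censorship resistant peer-to-peer content addressable networks. \emph{SODA}, 2002.

\bibitem{Rainbow} M.~T. Goodrich, M.~J. Nelson and J.~Z. Sun. The rainbow skip graph: a fault-tolerant constant-degree P2P relay structure. arXiv:0905.2214, 2009.

\bibitem{GRS} T.~G\"otte, V.~Ravindran Vijayalakshmi and C.~Scheideler. Always be two steps ahead of your enemy. arXiv:1810.07077, 2018.

\bibitem{SkipPlus} R.~Jacob, A.~Richa, C.~Scheideler, S.~Schmid and H.~T\"aubig. SKIP$^+$: a self-stabilizing skip graph. \emph{J. ACM} 61(6), 2014.

\bibitem{KS} S.~Kniesburges and C.~Scheideler. Hashed Patricia trie: efficient longest prefix matching in peer-to-peer systems. \emph{WALCOM}, 2011.

\bibitem{KSW} F.~Kuhn, S.~Schmid and R.~Wattenhofer. Towards worst-case churn resistant peer-to-peer systems. \emph{Distributed Computing} 22, 2010.

\bibitem{LNRS} F.~T. Leighton, M.~J. Newman, A.~G. Ranade and E.~J. Schwabe. Dynamic tree embeddings in butterflies and hypercubes. \emph{SIAM J. Comput.} 21(4), 1992.

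\bibitem{Owen} A.~B. Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}, Springer, 1995.

\bibitem{PVW} W.~Paul, U.~Vishkin and H.~Wagener. Parallel dictionaries on 2--3 trees. \emph{ICALP}, 1983.

\bibitem{Pugh} W.~Pugh. Skip lists: a probabilistic alternative to balanced trees. \emph{Commun. ACM} 33(6), 1990.

\bibitem{Ranade} A.~G. Ranade. How to emulate shared memory. \emph{J. Comput. Syst. Sci.} 42(3), 1991.

\bibitem{Chord} I.~Stoica, R.~Morris, D.~Karger, M.~F. Kaashoek and H.~Balakrishnan. Chord: a scalable peer-to-peer lookup service for Internet applications. \emph{SIGCOMM}, 2001.

\bibitem{TDB} T.~Tseng, L.~Dhulipala and G.~Blelloch. Batch-parallel Euler tour trees. arXiv:1810.10738, 2018.

\bibitem{Valiant} L.~G. Valiant. A scheme for fast parallel communication. \emph{SIAM J. Comput.} 11(2), 1982.

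\bibitem{WC} M.~N. Wegman and J.~L. Carter. New hash functions and their use in authentication and set equality. \emph{J. Comput. Syst. Sci.} 22(3), 1981.

\end{thebibliography}

\end{document}
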